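# The Limiting Capacity Region of Gaussian Broadcast Channels with Receiver Message Side Information at Bounded, Widely Separated SNRs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sima and Chen code for the Gaussian broadcast channel with message side information by combining messages within *complete sets*, in which each receiver knows the messages of all stronger members. This paper asks when these sets determine the capacity region for an arbitrary number $K$ of receivers. Let the largest signal-to-noise ratio (SNR) stay bounded while the ratios of consecutive noise levels tend to infinity. For every $K$ and every side information configuration, we prove that the normalized capacity region converges to the convex hull of the indicator vectors of the complete sets. In this limit the outer bound of Sima and Chen is tight exactly when an associated graph is perfect. We also deduce that, with rates and noise levels given in binary, the minimum transmit power is NP-hard to approximate within $K^{1-\gamma}$ for every $\gamma>0$.

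## I. Introduction

When the receivers of a broadcast already hold some of each other's messages, one unit of transmit power can serve several of them at once. How far this sharing can go depends on both the side information and the noise levels.

The two-receiver Gaussian problem is solved [2], [3]. For three receivers, Yoo, Liu and Xue [4] found the capacity region within a constant gap. Sima and Chen [1] determined it for 46 of the 64 configurations, and Asadi, Ong and Johnson [5] for 52. For more receivers, the exact results we know of need special structure, such as every receiver decoding every message [6]. Without side information, time sharing is optimal in the wideband limit [7].

The obstacle for general $K$ is index coding [8], which is the case of equal noise levels. There, coding within complete sets amounts to fractional clique covering [9], and it can lose a factor $K^{1-o(1)}$ [10]. Even comparing the zero-error broadcast rate with a given integer is undecidable [11]. One might therefore expect the complete sets of [1] to matter only for small $K$.

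We ask whether this obstacle survives when the noise levels are far apart, and show that at bounded SNR it does not. Complete sets then give the exact limiting region for every configuration (Theorem 4). In this limit all receivers except possibly the strongest have low SNR, so constant-gap bounds carry no information about their rates.

The main contribution is an outer bound for arbitrary codes (Theorem 3). Its proof splits the power of any encoder among the complete sets. The splitting is modeled on the Efron–Stein decomposition [12]. It borrows the energy increment argument of weak regularity lemmas [13], [14] and Maurey's sampling argument [15]. To return to mutual information, we use transportation inequalities in the manner of Polyanskiy and Wu [16].

## II. System Model

There are $K\ge2$ receivers, with outputs
$$Y_i=X+Z_i,\qquad Z_i\sim\mathcal N(0,N_iI_n),\qquad 0<N_1\le\dots\le N_K .$$
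Rates are in nats, and $C(u)=\frac12\ln(1+u)$. The messages $W=(W_1,\dots,W_K)$ are independent, and $W_i$ is uniform on $\lceil e^{nR_i}\rceil$ values. The codeword $X\in\mathbb R^n$ is a function of $W$ and always satisfies $|X|^2\le nP$.

Receiver $i$ wants $W_i$. Put $a_{ij}=1$ if it knows $W_j$ and $a_{ij}=0$ otherwise, with $a_{ii}=0$. Its side information is $\overline W_i=(W_j:a_{ij}=1)$. The capacity region $\mathcal C$ is defined with vanishing average error, as in [17].

***Definition 1:*** Following [1], a set of receivers is *complete* if $a_{ji}=1$ for all members $i<j$. The *conflict graph* $G$ joins $i<j$ when $a_{ji}=0$, so its stable sets are the complete sets. The subgraph $G_\rho$ keeps only the edges with $N_j\ge\rho N_i$.

We write $\mathrm{STAB}(G)$ for the convex hull of the indicator vectors of the stable sets, including the empty set.

***Definition 2:*** The channel is *$\rho$-separated* if $N_{i+1}\ge\rho N_i$ for all $i<K$, where $\rho\ge1$. The *normalized capacity region* is
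$$\mathcal X=\Big\{x\in[0,1]^K:\ \big(C(x_iP/N_i)\big)_{i\le K}\in\mathcal C\Big\}.$$

Thus $x_i$ is the fraction of the power that receiver $i$ would need if it were alone.

## III. Splitting the Power of an Arbitrary Code

A *signal* is a function of $W$ with values in $\mathbb R^n$. A *random signal* is any square-integrable random vector in $\mathbb R^n$ jointly distributed with $W$. Put
$$\langle U,V\rangle=\frac{\mathbb E[U^{\mathsf T}V]}{nP},\qquad \|U\|^2=\langle U,U\rangle,\qquad c_k(U)=I(W;U\mid\overline W_k).$$
Then $\|X\|\le1$. We call $c_k(U)$ the *cost* of $U$. For a signal $u$ it equals $H(u\mid\overline W_k)$.

A *hint* for receiver $k$ is a function $T_k$ of $W$. It defines an orthogonal projection on signals,
$$\Pi_kv=\mathbb E[v\mid\overline W_k,T_k].$$
We first choose a hint after which even a much longer one reveals little more.

***Lemma 1:*** Fix $k$ and signals $v_1,\dots,v_K$ of norm at most 1. Let $\delta\in(0,1)$, $L\ge1$, $s\ge\max\{1,H(W_k)\}$ and $\Lambda=1+12L/\delta^2$. There are a hint $T_k$ that determines $W_k$ and a number $b\in[s,\,s\Lambda^{2K/\delta^2}]$ such that $H(T_k\mid\overline W_k)\le b$ and
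$$|\langle(1-\Pi_k)v_m,U\rangle|\le\delta\|U\| \tag{1}$$
for every $m$ and every random signal $U$ with $c_k(U)\le Lb$.

*Proof:* Start with $T_k=W_k$ and $b=s$. Suppose that some $m$ and some signal $u$ satisfy
$$c_k(u)\le(\Lambda-1)b,\qquad \langle(1-\Pi_k)v_m,u\rangle^2>\tfrac12\delta^2\|u\|^2 .$$
Replace $T_k$ by $(T_k,u)$ and $b$ by $\Lambda b$. This preserves $H(T_k\mid\overline W_k)\le b$. The new projection $\Pi_k'$ fixes $u$, so
$$\|\Pi'_kv_m\|^2-\|\Pi_kv_m\|^2=\|(\Pi_k'-\Pi_k)v_m\|^2\ge\frac{\langle(1-\Pi_k)v_m,u\rangle^2}{\|u\|^2}>\frac{\delta^2}2 .$$
No term of $\sum_m\|\Pi_kv_m\|^2$ decreases, and this sum is at most $K$. Hence the process stops within $2K/\delta^2$ steps.

At that point, with $\Delta=(1-\Pi_k)v_m$, every signal $u$ satisfies
$$\langle\Delta,u\rangle^2\le\|u\|^2\Big(\frac{\delta^2}2+\frac{c_k(u)}{(\Lambda-1)b}\Big). \tag{2}$$
For $c_k(u)\le(\Lambda-1)b$ this is the stopping rule. Otherwise it follows from $\|\Delta\|\le1$.

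Now let $U$ be a random signal with $c_k(U)\le Lb$. The conditional strong functional representation lemma [18, Theorem 1 and (2)] represents $U$ as $u_Q(W)$, with $Q$ independent of $W$. It guarantees that $H(U\mid\overline W_k,Q)\le J+\log_2(J+1)+4$ bits, where $J$ is $c_k(U)$ in bits. In nats,
$$\mathbb E_Q\,c_k(u_Q)\le3c_k(U)+3\le6Lb .$$
Apply (2) to each $u_Q$ and use Cauchy–Schwarz over $Q$. This gives
$$\langle\Delta,U\rangle^2\le\|U\|^2\Big(\frac{\delta^2}2+\frac{6L}{\Lambda-1}\Big)=\delta^2\|U\|^2 .\qquad\blacksquare$$

Say that $U$ *estimates* a signal $v$ if $\mathbb E[U\mid W]=v$. The next lemma lets one receiver's projection act on an estimate at small cost to another receiver, however different their side information is.

***Lemma 2:*** Suppose that $U$ estimates $v$. For all $j,k$ and every hint $T_j$, there is an estimate $U'$ of $\Pi_jv$ with
$$\|U'\|=\|U\|,\qquad c_k(U')\le c_k(U)+H(T_j\mid\overline W_j).$$

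*Proof:* Given $(\overline W_j,T_j)$, draw a conditionally independent copy $W'$ of $W$. Obtain $U'$ by passing $W'$ through the channel $P_{U|W}$. Then $(W',U')$ has the law of $(W,U)$, and $\mathbb E[U'\mid W]=\Pi_jv$.

Let $W_*$ and $W'_*$ be the coordinates of $W$ and $W'$ that receiver $j$ does not know. Since the messages are independent,
$$I(W;W'_*)=I(\overline W_j,T_j;W'_*)=I(\overline W_j,T_j;W_*)=H(T_j\mid\overline W_j).$$
The remaining coordinates of $W$ and $W'$ agree, so $\overline W'_k$ is a function of $(\overline W_k,W'_*)$. Therefore
$$\begin{aligned}
c_k(U')&\le I(W;\overline W'_k\mid\overline W_k)+I(W;U'\mid\overline W_k,\overline W'_k)\\
&\le I(W;W'_*)+I(W;U'\mid\overline W'_k),
\end{aligned}$$
where the second line also uses that $\overline W_k$ is a function of $W$. By the Markov chain $W-W'-U'$, the last term is at most $I(W';U'\mid\overline W'_k)=c_k(U)$. $\blacksquare$

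For $\delta\in(0,1)$, set
$$L=2\cdot25^K,\qquad\Lambda=1+\frac{12L}{\delta^2},\qquad\Theta=\frac{2K}\delta\Lambda^{2K/\delta^2},\qquad\rho_0=\Theta^K. \tag{3}$$
Put $g_i=nP/(2N_i)$, and let $\mathcal B_i$ be the set of neighbors $j>i$ of $i$ in $G_{\rho_0}$.

The following theorem writes $X$ as a sum of three parts for each receiver $i$. The part $X-\Pi_iX$ is nearly invisible to it. The part $\Pi_iX-V_i$ carries almost nothing about $W_i$. Only $V_i$ is useful, and the powers of these useful parts obey the stable set constraints up to a small error.

***Theorem 1:*** Suppose that $g_i\ge\max\{1,H(W_i)\}$ for all $i$. For every encoder there are hints $T_i$ determining $W_i$, signals $V_i$, and a point $x\in\mathrm{STAB}(G_{\rho_0})$ such that the following hold for every $i$.

(a) Every random vector $S$ with $I(W;S\mid\overline W_i,T_i)\le g_i$ satisfies
$$\big\|\mathbb E[X-\Pi_iX\mid\overline W_i,T_i,S]\big\|\le\delta .$$

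(b) The signal $\Pi_iX-V_i$ is a function of $(\overline W_j,T_j)_{j\in\mathcal B_i}$, and $\sum_{j\in\mathcal B_i}H(T_j\mid\overline W_j)\le\delta g_i$.

(c) $\|V_i\|^2\le x_i+3K\delta$.

*Proof:*

*Step 1: Choice of the hints.* Put $v_{i,0}=X$ for all $i$. For $k=1,\dots,K$ in turn, apply Lemma 1 to $v_{1,k-1},\dots,v_{K,k-1}$ with $s=\Theta^{K-k}g_k$. This gives $T_k$ and $b_k$. Then define
$$v_{i,k}=\begin{cases}\Pi_kv_{i,k-1},&k=i,\\(1-\Pi_k)v_{i,k-1},&k\in\mathcal B_i,\\v_{i,k-1},&\text{otherwise.}\end{cases}$$
All these signals have norm at most 1. Put $V_i=v_{i,K}$.

By (3),
$$\Theta^{K-j}g_j\le b_j\le\frac\delta{2K}\Theta^{K-j+1}g_j .$$
We have $g_j\le g_k$ for $j>k$, and $\Theta^Kg_j\le g_i$ for $j\in\mathcal B_i$. Hence
$$b_j\le\frac{b_k}{2K}\quad(j>k),\qquad\quad b_j\le\frac{\delta g_i}{2K}\quad(j\in\mathcal B_i). \tag{4}$$

*Step 2: Properties (a) and (b).* Note that $v_{i,i-1}=X$. The conditional expectation $U$ in (a) has $c_i(U)\le b_i+g_i\le Lb_i$. So (1) gives
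$$\|U\|^2=\langle X-\Pi_iX,U\rangle\le\delta\|U\|,$$
which is (a). Property (b) follows from (4) and the identity
$$\Pi_iX-V_i=\sum_{j\in\mathcal B_i}\Pi_jv_{i,j-1}.$$

*Step 3: The point $x$.* Write $\Pi_k^{(1)}=\Pi_k$ and $\Pi_k^{(0)}=1-\Pi_k$. For $\tau\in\{0,1\}^K$, let
$$\lambda_\tau=\big\|\Pi_K^{(\tau_K)}\cdots\Pi_1^{(\tau_1)}X\big\|^2,\qquad
\mathcal K_\tau=\{i:\ \tau_i=1,\ \tau_j=0\text{ for all }j\in\mathcal B_i\}.$$
Each $\mathcal K_\tau$ is stable in $G_{\rho_0}$. Repeated use of Pythagoras' theorem gives $\sum_\tau\lambda_\tau=\|X\|^2\le1$. Thus
$$x=\sum_\tau\lambda_\tau\mathbf 1_{\mathcal K_\tau}\in\mathrm{STAB}(G_{\rho_0}).$$

*Step 4: Reduction of (c) to cross terms.* If the projections commuted, $\|V_i\|^2$ would equal $x_i$. We bound the discrepancy one projection at a time.

Fix $i$. Let $\mathcal A_k=\{1\}$ for $k=i$, $\mathcal A_k=\{0\}$ for $k\in\mathcal B_i$, and $\mathcal A_k=\{0,1\}$ otherwise. Define self-adjoint operators and numbers by
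$$M_K=1,\qquad M_{k-1}=\sum_{t\in\mathcal A_k}\Pi_k^{(t)}M_k\Pi_k^{(t)},\qquad e_k=\langle v_{i,k},M_kv_{i,k}\rangle .$$
Then $0\le M_k\le1$, $e_0=x_i$ and $e_K=\|V_i\|^2$.

If $|\mathcal A_k|=1$, then $e_k=e_{k-1}$. Otherwise, with $v=v_{i,k-1}$,
$$e_k-e_{k-1}=2\langle(1-\Pi_k)v,u\rangle,\qquad u=M_k\Pi_kv,\qquad\|u\|\le1. \tag{5}$$

*Step 5: A cheap estimate of $u$.* Expand $M_k$ as a linear combination of products of the $\Pi_j$ with $j>k$. Each product has at most $2K$ factors. Each step of the recursion multiplies the sum of the absolute values of the coefficients by at most 5, so this sum $\sigma$ is at most $5^K$.

The signal $\Pi_kv$ estimates itself, with norm at most 1 and cost $c_k$ at most $b_k$. By Lemma 2 and (4), each product applied to $\Pi_kv$ has an estimate of norm at most 1 and cost at most $2b_k$.

Independently of $W$, select one product with probability proportional to the absolute value of its coefficient. Multiply its estimate by $\sigma$ and by the sign of the coefficient. The result estimates $u$, with norm at most $5^K$ and cost at most $2b_k$.

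Let $U$ be the average of $25^K$ copies of this estimate, drawn independently given $W$. Mutual information is subadditive over conditionally independent observations. Hence
$$c_k(U)\le Lb_k,\qquad\|U\|^2=\|u\|^2+\|U-u\|^2\le2 .$$
Since $(1-\Pi_k)v$ is a function of $W$, we may replace $u$ by $U$ in (5). By (1), $e_k-e_{k-1}\le2\sqrt2\,\delta\le3\delta$. Summing over $k$ proves (c). $\blacksquare$

***Remark 1:*** None of the constants depends on the blocklength $n$.

## IV. Inner and Outer Bounds on the Capacity Region

### A. Inner Bound Achieved by Coding within Complete Sets

The inner bound uses standard superposition of multiplexed codebooks, as in [5], with one layer for each complete set, as in [1]. It needs no dirty-paper coding.

***Theorem 2:*** If the channel is $\rho$-separated and $x\in\mathrm{STAB}(G)$, then $\mathcal C$ contains the tuple
$$R_i=\Big[C\Big(\frac{x_iP}{N_i}\Big)-\Big(\frac P{N_2}+\frac1{2\rho}\Big)\frac P{N_i}\Big]^+,\qquad i=1,\dots,K.$$

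*Proof:* Write $x=\sum_l\lambda_l\mathbf 1_{\mathcal K_l}$, where the sets $\mathcal K_l$ are nonempty and complete, $\lambda_l>0$, and $\sum_l\lambda_l\le1$. List the sets containing receiver 1 first. Put $P_l=\lambda_lP$ and
$$r_{1l}=C\Big(\frac{P_l}{N_1+\sum_{m<l}P_m}\Big),\qquad r_{il}=C\Big(\frac{P_l}{N_i+P}\Big)\quad(i\ge2).$$
These numbers are nonincreasing in $i$. For $i\in\mathcal K_l$, let $R_{il}=r_{il}-r_{i'l}$, where $i'$ is the next larger member of $\mathcal K_l$. If there is none, let $R_{il}=r_{il}$. Then
$$\sum_{j\in\mathcal K_l,\ j\ge i}R_{jl}=r_{il}\qquad(i\in\mathcal K_l). \tag{6}$$

*Encoding:* Split $W_i$ into independent parts $W_{il}$ of rates $R_{il}$. Layer $l$ is an independent Gaussian codebook of power $P_l$, indexed by $(W_{il})_{i\in\mathcal K_l}$. The sender transmits the sum of the layers. As usual, rates and powers are reduced by an arbitrarily small amount.

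*Decoding:* By (6), layer $l$ has total rate at most $r_{1l}$. So receiver 1 can decode all layers successively, from last to first.

A receiver $i\ge2$ decodes each layer with $i\in\mathcal K_l$, treating the other layers as noise. Since $\mathcal K_l$ is complete, it knows the parts $W_{jl}$ with $j<i$. By (6), the remaining parts have rate $r_{il}$, so decoding succeeds.

*Rates:* The subtracted terms $r_{i'l}$ sum to at most $P/(2\rho N_i)$. For receiver 1, the terms $r_{1l}$ with $1\in\mathcal K_l$ sum to $C(x_1P/N_1)$. For $i\ge2$, the bounds $\frac u{2(1+u)}\le C(u)\le\frac u2$ give
$$\sum_{l:\,i\in\mathcal K_l}r_{il}\ge\frac{x_iP}{2(N_i+2P)}\ge C\Big(\frac{x_iP}{N_i}\Big)-\frac{P^2}{N_2N_i}.\qquad\blacksquare$$

### B. An Outer Bound for Arbitrary Codes

***Theorem 3:*** For every $K$ and $\epsilon\in(0,1)$ there is a number $\rho_0=\rho_0(K,\epsilon)=\exp(O(K^5/\epsilon^3))$ with the following property. For any power, noise levels and side information, and for each $R\in\mathcal C$, some $x\in\mathrm{STAB}(G_{\rho_0})$ satisfies
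$$R_i\le C\Big(\frac{x_iP}{N_i}\Big)+\epsilon\frac P{N_i},\qquad i=1,\dots,K. \tag{7}$$

*Proof:* Take $\delta=\epsilon/(5K)$ in (3). Then
$$\ln\rho_0=K\ln\frac{2K}\delta+\frac{2K^2}{\delta^2}\ln\Lambda=O(K^5/\epsilon^3).$$
An achievable tuple has $R_i\le C(P/N_i)<P/(2N_i)$, so Theorem 1 applies to its codes for large $n$.

Fix $i$, and drop the index from $N_i$, $g_i$, $Y_i$ and $Z_i$. Put
$$F=(\overline W_i,T_i),\qquad\hat X=\Pi_iX,\qquad\Delta=X-\hat X,\qquad\hat Y=\hat X+Z.$$

*Step 1: $Y$ is close to $\hat Y$.* Let $\kappa=\mathbb E_F\,D(P_{Y|F}\,\|\,P_{\hat Y|F})$. Since $\hat X$ is a function of $F$,
$$\kappa=\mathbb E_F\,D(P_{\Delta+Z|F}\,\|\,P_Z)=\frac{\mathbb E|\Delta|^2}{2N}-I(\Delta;\Delta+Z\mid F).$$
Let $S_t=\sqrt t\,\Delta+Z_0$, with $Z_0$ an independent standard Gaussian vector, and let $U_t=\mathbb E[\Delta\mid F,S_t]$. The I-MMSE formula [19] states that
$$I(\Delta;\Delta+Z\mid F)=\frac12\int_0^{1/N}\big(\mathbb E|\Delta|^2-\mathbb E|U_t|^2\big)\,dt .$$
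For $t\le1/N$ we have $I(W;S_t\mid F)\le tnP/2\le g$. So Theorem 1(a) gives $\|U_t\|\le\delta$, and
$$\kappa=\frac12\int_0^{1/N}\mathbb E|U_t|^2\,dt\le\delta^2g .$$

*Step 2: Replacing $Y$ by $\hat Y$.* Let $p_1,q_1$ be the densities of $Y,\hat Y$ given $(\overline W_i,W_i)$. Let $p_0,q_0$ be their densities given $\overline W_i$. With $\psi=\ln(q_1/q_0)$,
$$I(W_i;Y\mid\overline W_i)=\mathbb E\psi(Y)+\mathbb E D(p_1\|q_1)-\mathbb E D(p_0\|q_0)\le\mathbb E\psi(Y)+\kappa .$$
The inequality uses convexity of divergence and the fact that $F$ determines $(\overline W_i,W_i)$.

The vector $N\nabla\psi(y)$ is a difference of two posterior means of $\hat X$. Since $|\hat X|\le\sqrt{nP}$, the function $\psi$ is Lipschitz with constant $2\sqrt{nP}/N$.

Talagrand's inequality [20] says that any law $\mu$ can be coupled with $\nu=\mathcal N(m,NI_n)$ at mean squared distance at most $2N\,D(\mu\|\nu)$. Applying it for each value of $F$ gives
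$$\mathbb E\psi(Y)-\mathbb E\psi(\hat Y)\le\frac{2\sqrt{nP}}N\sqrt{2N\kappa}=4\sqrt{g\kappa}\le4\delta g .$$
As $\mathbb E\psi(\hat Y)=I(W_i;\hat Y\mid\overline W_i)$, we obtain
$$I(W_i;Y\mid\overline W_i)\le I(W_i;\hat Y\mid\overline W_i)+5\delta g. \tag{8}$$

*Step 3: Only $V_i$ is useful.* Let $W_{-i}$ denote all messages other than $W_i$, and let $T=(T_j)_{j\in\mathcal B_i}$. No receiver $j\in\mathcal B_i$ knows $W_i$, so $W_{-i}$ determines $\overline W_j$ for these $j$. By Theorem 1(b), $\hat X-V_i$ is a function of $(W_{-i},T)$, and $H(T\mid W_{-i})\le\delta g$. Using the independence of the messages and then Theorem 1(c),
$$\begin{aligned}
I(W_i;\hat Y\mid\overline W_i)&\le I(W_i;\hat Y\mid W_{-i})\\
&\le\delta g+I(W_i;V_i+Z\mid W_{-i},T)\\
&\le\delta g+h(V_i+Z)-h(Z)\\
&\le\delta g+nC(\|V_i\|^2P/N)\\
&\le nC(x_iP/N)+(3K+1)\delta g .
\end{aligned}\tag{9}$$

The error terms in (8) and (9) total $(3K+6)\delta g\le n\epsilon P/N$. Apply Fano's inequality along a subsequence of blocklengths on which $x$ converges. This proves (7) for achievable tuples, and compactness extends it to their closure. $\blacksquare$

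### C. The Limiting Region and Its Consequences

***Theorem 4:*** Suppose that $P/N_1\le\Gamma$ and that the channel is $\rho$-separated with $\rho\ge\rho_0(K,\epsilon)$. Then the Hausdorff distance between $\mathcal X$ and $\mathrm{STAB}(G)$, in the maximum norm, is at most
$$(1+\Gamma)\max\Big\{2\epsilon,\ \frac{2\Gamma+1}\rho\Big\}.$$
In particular, for fixed $K$ and $\Gamma$ and every side information configuration,
$$\mathcal X\longrightarrow\operatorname{conv}\{\mathbf 1_{\mathcal K}:\ \mathcal K\text{ is complete}\}\qquad\text{as }\rho\to\infty .$$

*Proof:* Separation gives $G_{\rho_0}=G$ and $P/N_2\le\Gamma/\rho$. On $[0,1]$, the function $t\mapsto C(tP/N_i)$ has derivative at least $P/(2(1+\Gamma)N_i)$. So a rate error $\eta P/N_i$ changes $x_i$ by at most $2(1+\Gamma)\eta$. Both sets are closed under decreasing coordinates within $[0,1]^K$. The claim now follows from Theorems 2 and 3. $\blacksquare$

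***Remark 2:*** In the limit, knowing the message of a weaker receiver has no value. The $2^{K(K-1)}$ configurations give exactly $2^{K(K-1)/2}$ limiting regions. For $K=3$ these classes are the eight groups of [5].

We next compare with the $K$-receiver outer bound of [1, Theorem 3 and Remark 3]. Take nonempty sets $D_1,\dots,D_J$, each containing no directed cycle of side information. Require that the members of each set have larger indices than those of all earlier sets, and know none of their messages. For each such sequence, that bound asks for powers $P_j\ge0$ summing to $P$ with
$$\sum_{k\in D_j}R_k\le C\Big(\frac{P_j}{N_{\min D_j}+\sum_{m<j}P_m}\Big),\qquad j=1,\dots,J. \tag{10}$$

***Corollary 1:*** In the limit of Theorem 4, the bound (10) is tight if and only if $G$ is perfect.

*Proof:* Let $R_i=C(x_iP/N_i)$ with $x\in[0,1]^K$, and put $i_j=\min D_j$. The left side of (10) is $R_{i_j}+O(P/(\rho N_{i_j}))$. Also $N_{i_j}\ge\rho P/\Gamma$ for $j\ge2$. By induction on $j$, the least powers satisfying (10) are $P_j=(x_{i_j}+O(1/\rho))P$.

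The indices $i_j$ form a clique of $G$, and every clique arises from a sequence of singletons. So the normalized bound converges to
$$\Big\{x\ge0:\ \sum_{i\in Q}x_i\le1\text{ for every clique }Q\text{ of }G\Big\}.$$
This polytope equals $\mathrm{STAB}(G)$ exactly when $G$ is perfect [21]. $\blacksquare$

Let $P^*$ be the infimum of the powers at which a given rate tuple lies in $\mathcal C$. The fractional chromatic number $\chi_f=\chi_f(G)\in[1,K]$ is given by $1/\chi_f=\max_{x\in\mathrm{STAB}(G)}\min_ix_i$.

***Corollary 2:*** Let $N_i=\rho^i$ and $R_i=1/(2N_i)$. If $\eta\in(0,1]$ and $\rho\ge\max\{8K/\eta,\ \rho_0(K,\eta/(2K))\}$, then
$$\frac{\chi_f}{1+\eta}\le P^*\le(1+\eta)\chi_f .$$

*Proof:* If power $P$ suffices, then (7) and $C(u)\le u/2$ give $x_i\ge1/P-\eta/K$ for all $i$. Hence $1/P\le1/\chi_f+\eta/K\le(1+\eta)/\chi_f$.

Conversely, take $P=(1+\eta)\chi_f\le2K$ and $x_i=1/\chi_f$ in Theorem 2. Since $C(u)\ge u/2-u^2/4$, receiver $i$ obtains a rate of at least
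$$\frac1{N_i}\Big(\frac{1+\eta}2-\frac1\rho-\frac{4K^2}{\rho^2}-\frac K\rho\Big)\ge\frac1{2N_i}.\qquad\blacksquare$$

***Corollary 3:*** Let the input consist of the side information together with rational noise levels and rates written in binary. For every $\gamma\in(0,1)$, approximating $P^*$ within a factor $K^{1-\gamma}$ is NP-hard, even when $\sum_iR_i\le1$. Under that restriction, a factor $O(K)$ is attainable in polynomial time.

*Proof:* Every graph is a conflict graph. In Corollary 2 with $\eta=1$, we may take $\rho=2^{cK^8}$ for a fixed integer $c$. The instance then has polynomial size and $\sum_iR_i\le1$, and its $P^*$ is within a factor 2 of $\chi_f$. The chromatic number satisfies $\chi_f\le\chi\le(1+\ln K)\chi_f$ [22], and it is NP-hard to approximate within $K^{1-\gamma/2}$ [23]. This proves the first claim.

For the second, put $p_i=N_i(e^{2R_i}-1)$. The single-user bound and ordinary superposition coding give
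$$\max_ip_i\le P^*\le e^{2\sum_iR_i}\sum_ip_i\le e^2K\max_ip_i.\qquad\blacksquare$$

As an illustration, let $K=5$ and let receiver $i$ know $W_{i-1}$ and $W_{i+1}$, with indices modulo 5. Then $G$ is a pentagon. In the setting of Corollary 2, $P^*\to5/2$ as $\rho\to\infty$, whereas (10) gives only 2.

For large $K$ the gap is typically much wider. If the configuration is chosen uniformly at random, then $G$ is a uniform random graph. With high probability, its largest cliques and stable sets have size $(2+o(1))\log_2K$, and its chromatic number is $(1+o(1))K/(2\log_2K)$ [24]. The limiting power is then $(1+o(1))K/(2\log_2K)$, whereas (10) gives $(2+o(1))\log_2K$.

***Remark 3:*** A large spread of noise levels is necessary. For every $\gamma>0$ and large $K$, Lubetzky and Stav [10] give a symmetric configuration whose one-bit messages have an index code of $K^\gamma$ bits, while every binary linear code needs $K^{1-\gamma}$ bits. A coloring of $G$ gives a binary linear code, so $\chi_f\ge K^{1-\gamma}/(1+\ln K)$.

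Take $R_i=1/(2N_i)$ and group the noise levels into dyadic intervals $[N,2N)$. Each group can be served by an index-coded stream of rate $K^\gamma/(2N)$. When $N_1$ is large enough, a layer of power $3K^\gamma$ carries this stream with the other layers treated as noise. Hence
$$P^*\le3K^\gamma\big(1+\log_2(N_K/N_1)\big).$$
So at low SNR, $P^*$ can be comparable to $\chi_f$ for all configurations only if the noise levels span at least $K^{1-o(1)}$ decibels. Corollary 2 shows that a span polynomial in $K$ suffices.

## V. Conclusion

At bounded SNR and in the limit of widely separated noise levels, the normalized capacity region of the Gaussian broadcast channel with message side information is the stable set polytope of its conflict graph. This holds for every number of receivers and every configuration. In that limit, no index code, nonlinear map or dirty-paper construction improves on coding within complete sets. The separation required by our proof is far beyond practical values, and the true rate of convergence remains open.
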